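\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}}

\title{Selling the Alternatives Equally:\\ A Short Proof of Equilibrium in the\\ Canonical Arrow-Debreu-Kyle Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equilibrium theorem of Keller and Tseng for informed trading in Arrow-Debreu markets has two parts. We give a short, complete proof of the first: with any number $K\ge2$ of equally likely signals, the canonical game has an equilibrium $\alpha^*\bQ$, and one can take $\sqrt2\le\alpha^*\le\sqrt K$. The only outside tool is the covariance inequality for affiliated random variables. The second part, which carries this equilibrium to the original market, is false as stated. With constant noise intensity and linearly independent payoff distributions, we prove that it holds exactly when the Gram matrix of those distributions has equal diagonal entries and equal off-diagonal entries. A corrected conversion gives an equilibrium whenever the distributions are distinct and equidistant in a noise-weighted norm, assumed finite.
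\end{abstract}

\section{Introduction}

An informed trader who deals in many claims decides both how much to trade and how to spread the trade across markets. Prices respond to the whole pattern of orders. To establish an equilibrium, one must therefore rule out deviations in shape as well as in size.

Keller and Tseng (2023) study this problem in an Arrow-Debreu version of Kyle (1985) with $K$ equally likely signals. Their main result, Theorem~6.3, makes two assertions.\footnote{Numbering refers to the revised version of arXiv:2302.13426, in which Section~6 is titled ``Equilibrium.''} First, a \emph{canonical game}, with one contract per signal, has an equilibrium $\alpha^*\bQ$: the insider buys the contract that will pay and sells equal amounts of the others. Second, the loadings $\alpha^*\bL^{-1}\bQ$ give an equilibrium of the original game, where $\bL^2$ is the noise-adjusted Gram matrix of the payoff distributions.

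We prove the first assertion for every $K\ge2$, against all deviations. The argument has three steps. Comparing the insider's largest and smallest sales shows that he should sell the alternatives equally. Along the resulting line, his marginal profit changes sign only once. Finally, two polynomial identities place a solution of the equilibrium equation between $\sqrt2$ and $\sqrt K$.

The earlier argument passes through the Hessian of the insider's profit, the logistic-normal law of the posterior, and a limit as $\alpha\to\infty$. We need none of these, and we use no lemma from that paper. The new route also closes a gap: the earlier argument deduces optimality from concavity of the profit, which is not concave (Remark~\ref{rem:gap}).

We do not prove the second assertion as stated, because it is false. It fails in the three-state illustration that opens Keller and Tseng's analysis (Example~\ref{ex:binary}). For finite, invertible $\bL$, Theorem~\ref{thm:original} gives a necessary and sufficient condition for it to hold. The same theorem gives a corrected formula for distinct payoff distributions that are equidistant in a noise-weighted norm.

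\paragraph{Related Literature}
The model, the candidate $\alpha\bQ$, and the scalar equation $\Phi(\alpha)=0$ are due to Keller and Tseng (2023). Theirs is the only earlier argument we know for the theorem with general finite $K$. Keller and Tseng (2026) develop a continuum version, whose proofs we neither use nor assess. Caball\'e and Krishnan (1994) solve the Gaussian many-asset model. In the one-period, single-asset model, Cho and El Karoui (2000) solve the case of a two-valued asset, which is essentially the case $K=2$ here. K\"uhn and Lorenz (2023) prove existence under compact supports when the insider may randomize, and Monteiro and Tourky (2026) prove uniqueness in the Gaussian case.

The insider's problem is also that of a multiproduct monopolist facing mixed logit demand. Such profits need not be concave in prices (Hanson and Martin, 1996). Optimal markups are equal under pure logit with a common price coefficient (see Li and Huh, 2011), but generally not under mixed logit (Li et al., 2019). Part~(ii) of Proposition~\ref{prop:impact} is an instance of the log-concavity of demand in Caplin and Nalebuff (1991), and its proof uses log-supermodularity of demand, as studied by Quint (2014). The step specific to our argument is part~(i). Its proof borrows a standard device from the theory of spin systems: average out the sign of a variable, then apply the FKG inequality to its modulus.

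\medskip
Section~\ref{sec:intuition} explains the idea, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:impact} states two properties of price impact, from which Section~\ref{sec:equilibrium} obtains equilibrium. Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Basic Intuition}\label{sec:intuition}

Suppose there are three contracts and the insider knows that contract~1 will pay. A bundle of all three is riskless and does not move prices, so we may set his position in contract~1 to zero. He then sells quantities $y_2$ and $y_3$ of two worthless contracts and earns $y_2\bar p_2+y_3\bar p_3$, where $\bar p_j$ is the expected price of contract~$j$.

Selling one more unit of contract~$j$ earns $\bar p_j$. It also moves the market maker's belief from signal~$j$ to the other signals. Belief that moves to signal~1 is a pure loss, since that contract yields the insider no revenue. Per unit of $\bar p_j$, this loss is $y_jr_j$, where $r_j$ is the proportional cross-price impact between contracts $j$ and~1.

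Now let $y_2>y_3$. Belief that moves between signals 2 and~3 makes further sales of contract~2 less attractive, and further sales of contract~3 more attractive. An optimum therefore needs $y_2r_2\le1\le y_3r_3$. But we will show that the more heavily sold contract has the larger proportional impact, $r_2\ge r_3$. These inequalities are incompatible, so the two sales must be equal. With more contracts, the same reasoning applies to the largest and smallest sales.

\section{General Model}\label{sec:model}

There are $K\ge2$ equally likely signals and finitely or countably many states $x_i$. Signal $s_k$ tells a risk-neutral insider that the state has distribution $\eta_k$. He orders $W(x_i)$ units of the claim on state $x_i$, subject to $\sum_iW(x_i)^2/\sigma_i^2<\infty$. Noise orders are independent $\mathcal N(0,\sigma_i^2)$ variables with $\sigma_i>0$. The market maker sees total orders and prices each claim at its posterior expected payoff.

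We measure orders in units of noise, writing $w=(W(x_i)/\sigma_i)_i\in\ell^2$. Normalized order flow $\xi$ is then $w$ plus an i.i.d.\ standard normal sequence. Put $g_k=(\sigma_i\eta_k(x_i))_i$. We assume throughout that $g_k\in\ell^2$, so that every admissible portfolio has a finite expected payoff. This is automatic when the $\sigma_i$ are bounded. Let $G\colon\R^K\to\ell^2$ send the $k$-th basis vector $e_k$ to $g_k$.

If the market maker expects the order $w^{(l)}$ under signal $s_l$, Bayes' rule gives the posterior
\begin{equation}\label{eq:bayes}
\pi_l\ \propto\ \exp\Bigl(\textstyle\sum_i w^{(l)}_i\xi_i-\tfrac12\|w^{(l)}\|^2\Bigr).
\end{equation}
An insider with signal $s_k$ who submits $w$ expects to earn
\begin{equation}\label{eq:profit}
\Pi_k(w)=\bigl\langle w,\;G(e_k-\E[\pi])\bigr\rangle ,
\end{equation}
where the law of $\pi$ depends on $w$ through $\xi$. The strategy $(w^{(k)})_k$ is an \emph{equilibrium} if $w^{(k)}$ maximizes $\Pi_k$ over $\ell^2$ for every $k$.

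The \emph{canonical game} is the case of $K$ states, $\sigma_i=1$, and $\eta_k=e_k$. There we write $d\in\R^K$ for the insider's order and $\omega$ for order flow, and $\E_d$ denotes expectation under $\omega\sim\mathcal N(d,\mathbf I)$. Let
\[
\bar e=(1,\dots,1)^T,\qquad \bQ=\mathbf I-\tfrac1K\bar e\bar e^T .
\]
The strategy $\alpha\bQ$ submits $\alpha\bQ e_k$ under signal $s_k$.

\section{Cross-Market Price Impact}\label{sec:impact}

Fix $\alpha>0$ and let the market maker in the canonical game expect $\alpha\bQ$. By \eqref{eq:bayes}, prices, expected prices, and profits are
\[
p_j(\omega)=\frac{e^{\alpha\omega_j}}{\sum_le^{\alpha\omega_l}},\qquad
\bar p_j(d)=\E_d[p_j],\qquad
J_k(d)=d^T\bigl(e_k-\bar p(d)\bigr).
\]
All three are unchanged when a multiple of $\bar e$ is added to the argument. Write $\partial_j=\partial/\partial d_j$ and $\lambda_{jl}=\alpha\,\E_d[p_jp_l]>0$ for $j\ne l$. Since $p$ has bounded derivatives, we may differentiate under the expectation:
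\begin{equation}\label{eq:jacobian}
\partial_j\bar p_l=-\lambda_{jl}\quad(l\ne j),\qquad \partial_j\bar p_j=\sum_{l\ne j}\lambda_{jl}.
\end{equation}
For $j\ge2$, define the \emph{proportional impact} of contract~1 on contract~$j$ by
\[
r_j(d)=-\partial_1\log\bar p_j=\lambda_{j1}/\bar p_j>0 .
\]

\begin{proposition}\label{prop:impact}
Let $\alpha>0$ and $a,b,j\in\{2,\dots,K\}$.

(i) If $d_a<d_b$, then $r_a(d)\ge r_b(d)$.

(ii) $r_j(d)$ is nondecreasing in $d_1$.
\end{proposition}

Part~(i) determines the shape of the insider's best order, and part~(ii) determines its size.

\section{Equilibrium}\label{sec:equilibrium}

\subsection{Canonical Game}

Keller and Tseng's equilibrium equation is $\Phi(\alpha)=0$, where
\[
\Phi(\alpha)=\E_{\alpha e_1}\bigl[(1-p_1)(1-\alpha^2p_1)\bigr].
\]

\begin{theorem}\label{thm:canonical}
For every $K\ge2$, the function $\Phi$ has a zero in $[\sqrt2,\sqrt K]$. For every zero $\alpha^*>0$ of $\Phi$, the strategy $\alpha^*\bQ$ is an equilibrium of the canonical game.
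\end{theorem}

\begin{remark}\label{rem:gap}
Lemma~A.1 of Keller and Tseng (2023) argues that $J_1$ is concave. However, $J_1(0)=0$, and for $c>0$ the bound $p_2\le e^{\alpha(\omega_2-\omega_1)}$ gives
\[
0<J_1(ce_1)=(K-1)\,c\,\bar p_2(ce_1)\le(K-1)\,c\,e^{\alpha^2-\alpha c}.
\]
The right side tends to zero as $c\to\infty$, so $J_1$ is not concave for any $\alpha>0$.
\end{remark}

\subsection{Original Game}

Fix a zero $\alpha^*>0$ of $\Phi$. Call a strategy in the original game a \emph{copy} of $\alpha^*\bQ$ if
\[
w^{(k)}=\alpha^*Ue_k\quad\text{for a linear map }U\colon\R^K\to\ell^2\text{ with }U^TU=\bQ .
\]
A copy places the canonical orders isometrically in the space of portfolios.

Keller and Tseng propose a particular strategy. Let $\bL$ be the positive semidefinite square root of the matrix $[\sum_i\eta_k(x_i)\eta_l(x_i)/\sigma_i^2]_{k,l}$. Their insider submits
\begin{equation}\label{eq:KT}
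W(\,\cdot\mid s_k)=\sum_l\bigl(\alpha^*\bL^{-1}\bQ\bigr)_{lk}\,\eta_l .
\end{equation}

\begin{theorem}\label{thm:original}
In the model of Section~\ref{sec:model}:

(i) A copy of $\alpha^*\bQ$ is an equilibrium if and only if $G\bQ=\kappa U$ for some $\kappa\ge0$.

(ii) If $\bL$ is finite and invertible, then \eqref{eq:KT} is a copy, so (i) decides whether it is an equilibrium. If also $\sigma_i\equiv\sigma$, it is an equilibrium if and only if $\bL^2$ has equal diagonal entries and equal off-diagonal entries.

(iii) Suppose the $\eta_k$ are not all equal. Some copy is an equilibrium if and only if the distances $\|g_k-g_l\|$, $k\ne l$, have a common value $\rho$. In that case the equilibrium copy is
\begin{equation}\label{eq:correct}
W^*(x_i\mid s_k)=\frac{\sqrt2\,\alpha^*}{\rho}\,\sigma_i^2\Bigl(\eta_k(x_i)-\frac1K\sum_l\eta_l(x_i)\Bigr).
\end{equation}
\end{theorem}

Constant noise is the case treated in Keller and Tseng's Appendix, and the restriction in~(ii) can be traced to one step there. Substituting $\hat d=\bL d$ in the profit $(e_k-\bar\pi)^T\bL^2d$ gives $(e_k-\bar\pi)^T\bL\hat d$, whereas the canonical profit is $(e_k-\bar\pi)^T\hat d$. The substitution standardizes the market maker's inference but leaves a factor $\bL$ in the insider's payoff.

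When $\bL$ is singular, the substitution cannot be reversed, and we make no claim about the pseudoinverse version of \eqref{eq:KT}. Parts (i) and~(iii) still apply.

\subsection{Binary Signal Case}

For $K=2$, Theorem~\ref{thm:canonical} gives $\alpha^*=\sqrt2$. The distance condition is vacuous, so \eqref{eq:correct} is an equilibrium whenever $\eta_1\ne\eta_2$. Formula \eqref{eq:KT} can fail even here.

\begin{example}\label{ex:binary}
As in Section~2 of Keller and Tseng (2023), take $\eta_1=(\frac12,0,\frac12)$, $\eta_2=(0,1,0)$, and unit noise. Then $\bL=\operatorname{diag}(1/\sqrt2,1)$. For any scale $\alpha^*>0$, the two orders in \eqref{eq:KT} are opposite multiples of $(1,-\sqrt2,1)$. The portfolio $V=(1,\sqrt2,1)$ is orthogonal to both, so submitting $tV$ leaves the expected posterior at $(\frac12,\frac12)$. Under $s_2$, this order earns
\[
\tfrac t2\,V\cdot(\eta_2-\eta_1)=\tfrac t2(\sqrt2-1),
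\]
which is unbounded in $t$. Hence \eqref{eq:KT} is not an equilibrium. The equilibrium \eqref{eq:correct} submits $\pm(1,-2,1)/\sqrt6$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In the canonical game, one comparison of cross-price impacts reduces the insider's problem to a choice of scale, and the equilibrium follows for every $K\ge2$. Apart from the trivial case of identical payoff distributions, a copy of it survives in the original market exactly when the distributions are equidistant in the noise-weighted norm. We leave open whether other markets have pure equilibria of a different form.

\appendix
\section{Appendix}

\subsection{The Affiliation Inequality}

We use the following form of the inequality of Fortuin, Kasteleyn, and Ginibre (1971). See Karlin and Rinott (1980, Theorem~4.2) or Milgrom and Weber (1982).

\begin{quote}
\emph{Let a random vector $Y$ have a positive $C^2$ density on a product of open intervals. Suppose all mixed second partial derivatives of the log density are nonnegative. Then any two coordinatewise nondecreasing, square-integrable functions of $Y$ have nonnegative covariance.}
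\end{quote}

We call such a vector \emph{affiliated}. Factors of the density that involve only one coordinate do not affect the condition. A factor $1/\sum_le^{c_ly_l}$ with all $c_l>0$ satisfies it, by direct differentiation. The laws used below are bounded reweightings of a Gaussian law, so the required moments are finite.

\subsection{Proof of Proposition~\ref{prop:impact}}

\paragraph{Part (i)}
Differentiating the Gaussian density gives $r_j=d_1-\E_d[\omega_1p_j]/\bar p_j$. Reweight the law of $\omega$ by $p_a+p_b$, and let $\widetilde\E$ and $\widetilde\Cov$ refer to the resulting probability. With $\theta=p_b/(p_a+p_b)$,
\[
r_a-r_b=\frac{\widetilde\E[\omega_1\theta]}{\widetilde\E[\theta]}-\frac{\widetilde\E[\omega_1(1-\theta)]}{\widetilde\E[1-\theta]}
=\frac{\widetilde\Cov(\omega_1,\theta)}{\widetilde\E[\theta]\,\widetilde\E[1-\theta]} .
\]
We must show that this covariance is nonnegative. Replace $(\omega_a,\omega_b)$ by
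\[
t=\tfrac\alpha2(\omega_b-\omega_a),\qquad z=\log(e^{\alpha\omega_a}+e^{\alpha\omega_b}).
\]
Then $2\theta-1=\tanh t$ and $\frac\alpha2(\omega_a+\omega_b)=z-h(t)$, where $h(t)=\log(2\cosh t)$. The map is a bijection of $\R^2$ with constant Jacobian. Put $m=\frac\alpha2(d_a+d_b)$ and $\gamma=(d_b-d_a)/\alpha>0$. The reweighted density of $(t,z,(\omega_l)_{l\ne a,b})$ is proportional to
\[
e^{\gamma t}\cdot\frac{e^z}{e^z+\sum_{l\ne a,b}e^{\alpha\omega_l}}\cdot
\exp\Bigl(-\frac{t^2+(z-h(t)-m)^2}{\alpha^2}-\frac12\sum_{l\ne a,b}(\omega_l-d_l)^2\Bigr).
\]
Every factor except the first is even in $t$. Thus the density of $Y=(u,z,(\omega_l)_{l\ne a,b})$, where $u=|t|$, is obtained by replacing $t$ with $u$ and the first factor with $2\cosh(\gamma u)$. Given $Y$, the sign of $t$ has mean $\tanh(\gamma u)$.

The vector $Y$ is affiliated. Indeed, the denominator is of the form noted above, and the only other interaction is the term $2zh(u)/\alpha^2$ in the exponent. Its mixed derivative is $2\tanh(u)/\alpha^2>0$. Since $\omega_1$ is a coordinate of $Y$, conditioning on $Y$ gives
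\[
2\,\widetilde\Cov(\omega_1,\theta)=\widetilde\Cov\bigl(\omega_1,\ \tanh(u)\tanh(\gamma u)\bigr)\ge0,
\]
because both arguments are nondecreasing functions of $Y$.

\paragraph{Part (ii)}
Reweight the law of $\omega$ by $p_j$ instead. Then $\omega$ itself is affiliated. For $l\ne1$, differentiating the Gaussian density twice shows that $-\partial_lr_j=\partial_l\partial_1\log\bar p_j$ is the covariance of $\omega_1$ and $\omega_l$ under this law. Hence $\partial_lr_j\le0$. Since $r_j$ is constant in the direction $\bar e$, we get $\partial_1r_j=-\sum_{l\ne1}\partial_lr_j\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:canonical}}

Let $\alpha>0$ satisfy $\Phi(\alpha)=0$. By symmetry and invariance along $\bar e$, it suffices for equilibrium that $\alpha e_1$ maximize $J_1$. Steps 1 and~2 prove this, and Step~3 produces a zero of $\Phi$.

\paragraph{Step 1 (Equal Sales)}
By \eqref{eq:jacobian}, for $j\ge2$,
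\begin{equation}\label{eq:gradient}
\partial_jJ_1=-\bar p_j+\sum_{l\ne j}\lambda_{jl}(d_l-d_j).
\end{equation}
Fix $M>0$ and let $d$ maximize $J_1$ on the compact set $\{0\}\times[-M,M]^{K-1}$. Let $d_a$ be the smallest and $d_b$ the largest of $d_2,\dots,d_K$, and suppose $d_a<d_b$. It is feasible to raise $d_a$ or to lower $d_b$, so $\partial_aJ_1\le0\le\partial_bJ_1$. In \eqref{eq:gradient}, the terms with $l\ge2$ are nonnegative for $j=a$ and nonpositive for $j=b$. Dropping them and dividing by $\bar p_j$ gives
\[
(d_1-d_a)\,r_a\le1\le(d_1-d_b)\,r_b .
\]
In particular $d_1-d_a>d_1-d_b>0$. Since $r_a\ge r_b>0$ by Proposition~\ref{prop:impact}(i), this is a contradiction. Thus $d_2=\dots=d_K$. As $M$ is arbitrary, invariance along $\bar e$ yields $\sup_dJ_1(d)=\sup_{c\in\R}J_1(ce_1)$.

\paragraph{Step 2 (Optimal Scale)}
Let $f(c)=J_1(ce_1)=(K-1)\,c\,\bar p_2(ce_1)$. Then
\[
f'(c)=(K-1)\,\bar p_2(ce_1)\,\bigl(1-c\,r_2(ce_1)\bigr).
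\]
The last factor is positive for $c\le0$. It is strictly decreasing for $c\ge0$, by Proposition~\ref{prop:impact}(ii). By symmetry among the contracts $2,\dots,K$,
\begin{equation}\label{eq:phi}
f'(\alpha)=(K-1)\,\E_{\alpha e_1}[p_2(1-\alpha^2p_1)]=\Phi(\alpha)=0 .
\end{equation}
So $f$ increases up to $\alpha$ and decreases afterward. With Step~1, this shows that $\alpha e_1$ maximizes $J_1$ over $\R^K$.

\paragraph{Step 3 (Existence of $\alpha^*$)}
For any $\alpha>0$, let $\bar\E=\frac1K\sum_k\E_{\alpha e_k}$. Bayes' rule says that
\begin{equation}\label{eq:mixture}
\E_{\alpha e_k}[\psi]=K\,\bar\E[p_k\psi]\quad\text{for every bounded measurable }\psi .
\end{equation}
The index 1 in the definition of $\Phi$ may be replaced by any $k$. Averaging over $k$ gives
\[
\Phi(\alpha)=\bar\E\Bigl[\sum_kp_k(1-p_k)(1-\alpha^2p_k)\Bigr].
\]
Substituting $1-p_k=\sum_{l\ne k}p_l$ in the first line below, and $1-Kp_k=\sum_l(p_l-p_k)$ in the second, we find
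\begin{align*}
\sum_kp_k(1-p_k)(1-2p_k)&=2\sum_{k<l}p_kp_l\,(1-p_k-p_l)\ \ge\ 0,\\
\sum_kp_k(1-p_k)(1-Kp_k)&=-\sum_{k<l}(p_k-p_l)^2(1-p_k-p_l)\ \le\ 0 .
\end{align*}
Hence $\Phi(\sqrt2)\ge0\ge\Phi(\sqrt K)$. By dominated convergence $\Phi$ is continuous, so it has a zero in $[\sqrt2,\sqrt K]$. \qed

\subsection{Proof of Theorem~\ref{thm:original}}

Write $\alpha=\alpha^*$, and let the market maker expect a copy. The orders $\alpha Ue_l$ have equal norms, so \eqref{eq:bayes} gives $\pi=p(U^T\xi)$. When the insider submits $w$, the vector $U^T\xi$ has law $\mathcal N(U^Tw,\bQ)$. Since $p$ ignores the direction $\bar e$, it follows that $\E[\pi]=\bar p(U^Tw)$. The coordinates of $e_k-\bar p$ sum to zero, so \eqref{eq:profit} becomes
\begin{equation}\label{eq:copyprofit}
\Pi_k(w)=\bigl\langle w,\ G\bQ\,(e_k-\bar p(U^Tw))\bigr\rangle .
\end{equation}

\paragraph{Part (i), Sufficiency}
If $G\bQ=\kappa U$ with $\kappa\ge0$, then $\Pi_k(w)=\kappa J_k(U^Tw)$. Also $U^Tw^{(k)}=\alpha\bQ e_k$, which maximizes $J_k$ by Theorem~\ref{thm:canonical}.

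\paragraph{Part (i), Necessity}
This direction serves only to show that the condition cannot be weakened. At $d=\alpha\bQ e_k$, symmetry gives a common value $\lambda$ to the $\lambda_{kj}$ with $j\ne k$. If $K\ge3$, it also gives a common value $\mu>0$ to the $\lambda_{jl}$ with $j,l,k$ distinct. By \eqref{eq:mixture} and exchangeability under $\bar\E$,
\[
\lambda-\mu=\alpha K\,\bar\E[p_1p_2(p_1-p_3)]=\tfrac{\alpha K}2\,\bar\E[p_2(p_1-p_3)^2]>0 .
\]
Let $T_k$ be the Jacobian of $\bar p$ at this point, divided by $K\lambda$. By \eqref{eq:jacobian}, $T_k$ is symmetric, annihilates $\bar e$, and fixes $\bQ e_k$. It multiplies every vector orthogonal to both $\bar e$ and $\bQ e_k$ by $(\lambda+(K-1)\mu)/(K\lambda)\in(0,1)$. For $K=2$ there are no such nonzero vectors.

By \eqref{eq:phi}, $\bar p_j=\alpha\lambda$ for $j\ne k$, so $e_k-\bar p=K\alpha\lambda\,\bQ e_k$. Put $B=\bQ G^TU$. Setting the gradient of \eqref{eq:copyprofit} to zero at $w=\alpha Ue_k$ and dividing by $K\alpha\lambda$ gives
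\begin{equation}\label{eq:foc}
G\bQ e_k=UT_kBe_k .
\end{equation}
Applying $U^T$ gives $B^Te_k=T_kBe_k$. Since $Be_k\perp\bar e$, we obtain $\|B^Te_k\|\le\|Be_k\|$, with equality only if $Be_k$ is a multiple of $\bQ e_k$. But $\sum_k\|B^Te_k\|^2=\sum_k\|Be_k\|^2$ for any square matrix. Hence $Be_k=\kappa_k\bQ e_k$ for every $k$.

From $U^TU=\bQ$ we have $U\bar e=0$. Thus $\sum_k\kappa_k\bQ e_k=B\bar e=0$, so the $\kappa_k$ have a common value $\kappa$. Now \eqref{eq:foc} reads $G\bQ=\kappa U$. Finally, the equilibrium profit $\kappa\alpha(1-\bar p_k)$ is at least $\Pi_k(0)=0$, so $\kappa\ge0$.

\paragraph{Part (ii)}
Define $F\colon\R^K\to\ell^2$ by $Fe_k=(\eta_k(x_i)/\sigma_i)_i$, so that $F^TF=\bL^2$. Strategy \eqref{eq:KT} corresponds to $U=F\bL^{-1}\bQ$, and $U^TU=\bQ$. If $\sigma_i\equiv\sigma$, then $G=\sigma^2F$. As $F$ is injective, the condition in~(i) becomes $\bL\bQ=\kappa\sigma^{-2}\bQ$. A symmetric matrix $\bL$ is scalar on $\bar e^\perp$ exactly when it is a linear combination of $\bQ$ and $\bar e\bar e^T$. For positive definite $\bL$, that scalar is positive, and $\bL$ has this form if and only if $\bL^2$ does. This is the stated condition on the entries of $\bL^2$.

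\paragraph{Part (iii)}
Here $G\bQ\ne0$. By~(i), an equilibrium copy exists exactly when $\bQ G^TG\bQ=\kappa^2\bQ$ for some $\kappa>0$, and then $U=G\bQ/\kappa$. Evaluating this identity on $e_k-e_l$ gives $\|g_k-g_l\|^2=2\kappa^2$ for $k\ne l$. Conversely, if these distances all equal $\rho$, then
\[
\bQ G^TG\bQ=-\tfrac12\,\bQ\,\bigl[\|g_k-g_l\|^2\bigr]_{k,l}\,\bQ=\tfrac12\rho^2\bQ .
\]
So $\kappa=\rho/\sqrt2$. Multiplying the $i$-th coordinate of $\alpha G\bQ e_k/\kappa$ by $\sigma_i$ gives \eqref{eq:correct}. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Caball\'e, J. and M. Krishnan (1994). Imperfect competition in a multi-security market with risk neutrality. \emph{Econometrica} 62, 695--704.

Caplin, A. and B. Nalebuff (1991). Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica} 59, 25--59.

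Cho, K.-H. and N. El Karoui (2000). Insider trading and nonlinear equilibria: Single auction case. \emph{Annales d'\'Economie et de Statistique} 60, 21--41.

Fortuin, C. M., P. W. Kasteleyn, and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics} 22, 89--103.

Hanson, W. and K. Martin (1996). Optimizing multinomial logit profit functions. \emph{Management Science} 42, 992--1003.

Karlin, S. and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{Journal of Multivariate Analysis} 10, 467--498.

Keller, C. and M. C. Tseng (2023). Arrow-Debreu meets Kyle: Price discovery across derivatives. arXiv:2302.13426, revised version.

Keller, C. and M. C. Tseng (2026). An infinite-dimensional insider trading game. arXiv:2602.21125.

K\"uhn, C. and C. Lorenz (2023). Insider trading in discrete time Kyle games. arXiv:2312.00904.

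Kyle, A. S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.

Li, H. and W. T. Huh (2011). Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. \emph{Manufacturing \& Service Operations Management} 13, 549--563.

Li, H., S. Webster, N. Mason, and K. Kempf (2019). Product-line pricing under discrete mixed multinomial logit demand. \emph{Manufacturing \& Service Operations Management} 21, 14--28.

Milgrom, P. R. and R. J. Weber (1982). A theory of auctions and competitive bidding. \emph{Econometrica} 50, 1089--1122.

Monteiro, P. K. and R. Tourky (2026). The one-period Kyle model has one equilibrium. arXiv:2607.23585.

Quint, D. (2014). Imperfect competition with complements and substitutes. \emph{Journal of Economic Theory} 152, 266--290.

\endgroup
\end{document}
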